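# Linear Distance Metric Learning with the Wrong Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis distance is often learned from noisy Close/Far labels by minimizing the Logistic loss, although the noise is rarely Logistic. We ask which distance this procedure converges to when the differences of pairs are Gaussian. For every log-concave noise, we show that after one common rescaling all distances are learned within a factor of 3, whatever the dimension, the true metric, the threshold, and the noise level. The proof rests on a two-sided matrix inequality between the true metric and the difference of the inverse class covariances. Flipped labels behave differently. If a fraction $p$ of the pairs is truly Close, the worst distortion of squared distances has exact order $p^{-2}\log\frac{e}{1-p}$. This loss vanishes once the stable rank of the metric is large compared with $\log\frac1{p(1-p)}$.

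## 1 Introduction

Alishahi, Little and Phillips (2023) study pairs $(x,y)$ that are labeled Close when $\|x-y\|_{M^*}^2+\eta<\tau^*$, where $\eta$ is noise. They prove that maximum likelihood recovers $M^*$ if the loss is derived from the true law of $\eta$. When that law is unknown, they recommend the Logistic loss and support the recommendation with experiments on Gaussian data. There the relative spectral error is between $0.06$ and $0.09$ under four additive noises, and about $0.23$ when labels are flipped at random.

We ask whether a wrong noise model can change the *geometry* that is learned. A small spectral error does not settle this, since it allows a direction with a small eigenvalue to be stretched or collapsed by any factor. We want a multiplicative guarantee that holds for all distances at once.

### 1.1 Formulation

Let $z=x-y$, write $\|z\|_M^2=z^\top Mz$, and code Close and Far as $\ell=-1$ and $\ell=+1$. With $\sigma(u)=1/(1+e^{-u})$, the *Logistic fit* $(\bar M,\bar\tau)$ solves

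$$
\min_{M\succeq0,\ \tau\in\mathbb R}R(M,\tau),\qquad R(M,\tau)=-\mathbb E\log\sigma\big(\ell(\|z\|_M^2-\tau)\big).
$$

It is the large-sample limit of the empirical minimizer. The scale of $M^*$ is not identifiable, so we measure error by the *distortion*

$$
\kappa=\inf\{c_2/c_1:\ 0<c_1\le c_2,\ \ c_1M^*\preceq\bar M\preceq c_2M^*\},
$$

with $\inf\emptyset=\infty$.

### 1.2 Our core results

For Gaussian differences we prove the following, with no bound on the dimension, the norm, or the condition number of $M^*$.

- **Log-concave noise costs an absolute constant.** For some $\theta>0$ and all $z$,
$$\tfrac13\|z\|_{\theta M^*}\le\|z\|_{\bar M}\le3\|z\|_{\theta M^*}$$
(Theorem 6). Exact recovery is false (Proposition 7).
- **The class covariances determine the metric up to a constant.** Let $\Sigma_\pm=\mathbb E[zz^\top\mid\ell=\pm1]$. Under log-concave noise, for an explicit $\gamma>0$,
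$$\tfrac13\gamma M^*\preceq\Sigma_-^{-1}-\Sigma_+^{-1}\preceq5\gamma M^*$$
(Theorem 5). The constant $\frac13$ is optimal.
- **With flipped labels, imbalance matters.** Over all symmetric unimodal noises and all flip rates below $1/2$, the worst distortion is $\Theta\big(p^{-2}\log\frac e{1-p}\big)$ (Theorem 9). Rare Close pairs are therefore much more harmful than rare Far pairs.
- **High rank removes the loss.** If the whitened metric has stable rank $r\ge C\Lambda$, where $\Lambda=\log\frac4{p(1-p)}$, then $\kappa\le1+C\sqrt{\Lambda/r}$ (Theorem 11).

### 1.3 Outline

Section 2 reduces the problem to conditional second moments on the decision boundary. Section 3 estimates these moments and treats log-concave noise. Section 4 treats flips and heavy tails. Sections 5 and 6 discuss earlier work and limitations. Throughout, $c$ and $C$ are positive absolute constants.

## 2 Model and Key Observations

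### 2.1 Data and Noise Assumptions

We assume

$$
z\sim\mathcal N(0,\Sigma),\qquad\Sigma\succ0,\qquad M^*\succeq0,\quad M^*\ne0.\tag{Data Assumption}
$$

Put $Q=\|z\|_{M^*}^2$. A pair is first labeled Close if $Q+\eta<\tau^*$, with $\eta$ independent of $z$. The label is then flipped independently with probability $\rho\in[0,1/2)$. We write

$$
p=P(Q<\tau^*),\qquad q=P(\ell=-1),\qquad g(Q)=P(\ell=+1\mid z).
$$

We consider two kinds of noise.

- **Log-concave noise.** Here $\rho=0$, $\eta$ has a log-concave density, and $q>0$. No symmetry is required.
- **Unimodal noise with flips.** Here $\tau^*>0$ and $\eta=SV$, where $V$ is uniform on $[-1,1]$ and $S\ge0$ is independent of $V$. By Khintchine's representation, these are all the symmetric unimodal laws. We exclude only the noiseless case, where $\rho=0$ and $S=0$ almost surely.

The Logistic, Normal, Laplace, and Hyperbolic secant noises are of both kinds. Cauchy noise and pure label flips are of the second kind.

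Under a change of coordinates $z\mapsto Uz$, the matrices $M^*$, $\bar M$, and $\Sigma_\pm^{-1}$ all transform by $M\mapsto U^{-\top}MU^{-1}$. We may therefore assume

$$
\Sigma=I,\qquad M^*=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\ge\dots\ge\lambda_d\ge0 .
$$

The *stable rank* is $r=\sum_i\lambda_i^2/\lambda_1^2$.

### 2.2 Standard Tools

We use three classical facts.

1. *Prékopa's theorem* (1973). A marginal of a log-concave function is log-concave.
2. *Chebyshev's inequality.* Two nondecreasing, or two nonincreasing, functions of a real random variable have nonnegative covariance.
3. *Convergence of minimizers.* Finite convex functions that converge pointwise on a dense subset of an open convex set converge locally uniformly on that set (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimizer, their minimizers converge to it. This remains true under a fixed closed convex constraint.

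### 2.3 Conditional Second Moments

A *threshold model* consists of a variable $T=\sum_i\lambda_iz_i^2+\eta$ and a number $t$ with $P(T<t)>0$. Here $\lambda$ is as above and $\eta$ has a log-concave density. Let $F$ and $h$ be the distribution function and density of $T$, and put

$$
F_i(t)=\mathbb E[z_i^2;\,T<t],\qquad h_i=F_i'.
$$

Weighting by $z_i^2$ changes the law of $z_i^2$ from $\chi_1^2$ to $\chi_3^2$. Hence $F_i$ is the distribution function of $T+\lambda_i\xi$, where $\xi\sim\chi_2^2$ is an independent exponential variable with mean 2. The densities $h$ and $h_i$ are continuous, and they are positive on the half-line $\{F>0\}$. For $\lambda_i>0$,

$$
2\lambda_ih_i(t)=\mathbb E\big[e^{-(t-T)/2\lambda_i};\,T<t\big]=P(T<t\le T+\lambda_i\xi)=F(t)-F_i(t).\tag1
$$

The two outer terms also agree when $\lambda_i=0$. Suppressing the argument $t$, define

$$
a_i=\frac{F_i}F,\qquad m_i=\frac{h_i}h,\qquad b_i=\frac{1-F_i}{1-F}.
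$$

These are the conditional means of $z_i^2$ given $T<t$, given $T=t$, and given $T\ge t$.

We use the same notation when $\eta=0$ and $t>0$. All the quantities are then limits, as $s\to0$, of those for noise uniform on $[-s,s]$. The inequalities below extend to this case by continuity.

**Observation 1.** *We have $\frac12F^2\le a_1\le\dots\le a_d\le1\le b_d\le\dots\le b_1\le2\log\frac e{1-F}$.*

**Proof.** The inner inequalities follow from $F_1\le\dots\le F_d\le F$. The $u$-quantile of $|z_1|$ is at least $u\sqrt{\pi/2}$, so $F_1\ge\int_0^F\frac\pi2u^2\,du\ge F^3/2$. Since $P(z_1^2>x)\le e^{-x/2}$,

$$
1-F_1\le\int_0^\infty\min(1-F,e^{-x/2})\,dx=2(1-F)\log\frac e{1-F}.\qquad\blacksquare
$$

### 2.4 The Logistic Fit

For log-concave noise, set $w_i=h_i(\tau^*)$. For unimodal noise with flips, set

$$
w_i=(1-2\rho)\,\mathbb E\,h_i^S(\tau^*),
$$

where $h_i^s$ corresponds to noise uniform on $[-s,s]$. The function $s\mapsto h_i^s(\tau^*)$ is continuous and positive on $[0,\infty)$ and is at most $1/(2s)$, so $0<w_i<\infty$. In both cases (1) gives

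$$
\mathbb E[(z_i^2-1)g(Q)]=2\lambda_iw_i.\tag2
$$

The *fitted model* is the threshold model with matrix $\bar M$, standard Logistic noise, and threshold $\bar\tau$. Its quantities carry a bar.

**Lemma 2.** *For either kind of noise, the Logistic fit exists and is unique. It satisfies $\bar M=\operatorname{diag}(\bar\lambda_1,\dots,\bar\lambda_d)$, with $\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge0$ and*

$$
\bar\lambda_i\,\bar h_i=\lambda_i\,w_i\qquad\text{for all }i.\tag3
$$

*Labels drawn from the fitted model have the same $q$, $\Sigma_-$, and $\Sigma_+$ as the observed labels.*

**Proof.** We first minimize over all symmetric $M$. With $u=z^\top Mz-\tau$,

$$
R(M,\tau)=\mathbb E[\log(1+e^u)-g(Q)u]\ge\mathbb E\big[\min(g(Q),1-g(Q))\,|u|\big].
$$

A nonzero polynomial vanishes only on a null set, and $0<g(Q)<1$ with positive probability. So $R$ is strictly convex and the right side is a norm of $(M,\tau)$. A unique minimizer therefore exists. Changing the sign of a coordinate of $z$ preserves the problem, so the minimizing matrix is diagonal.

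Let $\bar u$ be the corresponding polynomial. The gradient equations are

$$
\mathbb E\,\sigma(\bar u)=\mathbb E\,g(Q),\qquad\mathbb E[zz^\top\sigma(\bar u)]=\mathbb E[zz^\top g(Q)].\tag4
$$

Gaussian integration by parts gives $\mathbb E[(z_i^2-1)\sigma(\bar u)]=2\bar\lambda_i\,\mathbb E[z_i^2\sigma'(\bar u)]$. By (2) and (4), $\bar\lambda_i\,\mathbb E[z_i^2\sigma'(\bar u)]=\lambda_iw_i$. Thus the minimizer is positive semi-definite and nonzero, so it is the Logistic fit. Since $\bar h_i=\mathbb E[z_i^2\sigma'(\bar u)]$, we obtain (3). The last claim of the lemma restates (4).

It remains to check the order. By (1), $\lambda_iw_i$ is nonincreasing in $i$. By (1) again, $2\bar\lambda_i\bar h_i$ is the value at $x=\bar\lambda_i$ of the strictly increasing function $x\mapsto P(\bar T<\bar\tau\le\bar T+x\xi)$. So (3) makes $\bar\lambda_i$ nonincreasing in $i$. $\blacksquare$

By the law of large numbers and convergence of minimizers, the empirical minimizer tends almost surely to $(\bar M,\bar\tau)$. By (3), $\bar M$ and $M^*$ have the same kernel, and

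$$
\kappa=\max_{i,j:\ \lambda_i,\lambda_j>0}\ \frac{w_i/w_j}{\bar h_i/\bar h_j}.\tag5
$$

## 3 Log-Concave Noise

The fit reproduces $a_i$ and $b_i$, while the distortion depends on $m_i$. We now show that $m_i$ is always within a constant factor of $a_ib_i$.

### 3.1 Second Moments on the Boundary

If $\lambda_i=0$, then $a_i=m_i=b_i=1$ and the next two lemmas are trivial. So fix $i$ with $\lambda_i>0$. Let $\chi(x)\propto x^{-1/2}e^{-x/2}$ be the density of $z_i^2$, and let

$$
G(x)=P(T<t\mid z_i^2=x).
$$

The function $G$ is nonincreasing. It is Lipschitz because $\eta$ has a bounded density. It is log-concave by Prékopa's theorem, because $\lambda_ix+\sum_{k\ne i}\lambda_kz_k^2+\eta<t$ defines a convex set in $(x,(z_k)_{k\ne i},\eta)$. Hence $\psi=-G'/G$ is nondecreasing on $\{G>0\}$. Integrating over $x>0$,

$$
F=\int G\chi,\qquad F_i=\int xG\chi,\qquad\lambda_ih=\int\psi G\chi,\qquad\lambda_ih_i=\int x\psi G\chi .
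$$

**Lemma 3.** *In every threshold model, $a_i\le m_i$ and $a_ib_i\le3m_i$.*

**Proof.** The first claim is Chebyshev's inequality for $x$ and $\psi(x)$ under the weight $G\chi$.

For the second, let $J(x)=P(z_i^2>x)$, so that $\int J=1$. The formulas

$$
\frac{J(x)}{\chi(x)}=\int_0^\infty\Big(1+\frac vx\Big)^{-1/2}e^{-v/2}\,dv,\qquad
\frac{J(x)}{x\chi(x)}=\int_1^\infty v^{-1/2}e^{-x(v-1)/2}\,dv
$$

show that the first ratio increases and the second decreases. Apply Chebyshev's inequality to $\psi$ and $J/\chi$ under the weight $G\chi$, and then to $G$ and $J/(x\chi)$ under the probability density $x\chi$. This gives

$$
1-F\ \ge\ \mathbb E[G(0)-G(z_i^2)]\ =\ \int\psi GJ\ \ge\ \frac{\lambda_ih}F\int GJ\ \ge\ \frac{\lambda_ih}F\,F_i\ =\ \lambda_ih\,a_i .
$$

By (1), $b_i=1+2\lambda_ih_i/(1-F)\le1+2m_i/a_i$. Therefore $a_ib_i\le a_i+2m_i\le3m_i$. $\blacksquare$

**Lemma 4.** *In every threshold model, $m_1\le b_1$, $m_i\le2b_i$, and $m_i\le3a_i+2a_ib_i$.*

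**Proof.** The first two claims are proved in Appendix A. For the third, the Cauchy–Schwarz inequality and integration by parts give

$$
(\lambda_ih_i)^2\le\lambda_ih\int x^2\chi\,(-G')=\lambda_ih\int\Big(\frac32x-\frac12x^2\Big)\chi G\le\frac32\lambda_ih\,F_i .
$$

Since $2\lambda_ih_i=F(1-a_i)$ by (1), this says $(1-a_i)m_i\le3a_i$. Adding $a_im_i\le2a_ib_i$ finishes the proof. $\blacksquare$

Because $b_i\ge1$, the two lemmas give

$$
\tfrac13\,a_ib_i\le m_i\le5\,a_ib_i.\tag6
$$

### 3.2 A Closed Form for the Metric

**Theorem 5.** *Suppose the noise is log-concave, or there is no noise and $\tau^*>0$. Let $h$ be the density of $Q+\eta$, and put $\gamma=\frac{2h(\tau^*)}{q(1-q)}$. Then*

$$
\tfrac13\,\gamma M^*\ \preceq\ \Sigma_-^{-1}-\Sigma_+^{-1}\ \preceq\ 5\,\gamma M^*.
$$

*The constant $\frac13$ cannot be increased, and $5$ cannot be replaced by a number below $3$.*

**Proof.** By sign symmetry, $\Sigma_-=\operatorname{diag}(a_i)$ and $\Sigma_+=\operatorname{diag}(b_i)$. By (1),

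$$
b_i-a_i=\frac{F-F_i}{F(1-F)}=\gamma\lambda_im_i,\qquad\text{so}\qquad\frac1{a_i}-\frac1{b_i}=\gamma\lambda_i\,\frac{m_i}{a_ib_i}.
$$

The inequality now follows from (6).

For the constants, take $Q=z_1^2$. If $\eta$ is uniform on $[-s,s]$ and $\tau^*=s\to\infty$, then $g(Q)=\min(Q/2s,1)$. Hence $a_1\to1$, $m_1\to1$, and $b_1\to\mathbb Ez_1^4=3$. If instead $\eta=0$ and $\tau^*\to0$, then $m_1=\tau^*$, $a_1\sim\tau^*/3$, and $b_1\to1$. $\blacksquare$

### 3.3 How Well is $M^*$ Learned?

**Theorem 6.** *Suppose the noise is log-concave, and put $\theta=h(\tau^*)/\bar h(\bar\tau)$. Then*

$$
\tfrac19\,\theta M^*\preceq\bar M\preceq9\,\theta M^*.
$$

*Equivalently, $\frac13\|z\|_{\theta M^*}\le\|z\|_{\bar M}\le3\|z\|_{\theta M^*}$ for all $z\in\mathbb R^d$.*

**Proof.** By Lemma 2, $\bar a_i=a_i$ and $\bar b_i=b_i$. Apply Lemma 4 to the true model and Lemma 3 to the fitted model:

$$
m_i\le3a_i+2a_ib_i\le3\bar m_i+6\bar m_i=9\bar m_i .
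$$

Exchanging the two models gives $\bar m_i\le9m_i$. Finally, (3) says $\bar\lambda_i=\theta\lambda_i\,m_i/\bar m_i$. $\blacksquare$

Thus $\kappa\le81$. Some distortion is unavoidable.

**Proposition 7.** *For every $d\ge2$, the supremum of $\kappa$ over models with log-concave noise is at least $3$.*

**Proof.** Let $\eta$ be uniform on $[-s,s]$, and put $\tau^*=s$ and $\epsilon=1/(2s)$. Shift the threshold parameter by writing $z^\top Mz-\tau=v+\log\epsilon$. Up to an additive constant, $R/\epsilon$ equals

$$
\mathbb E\big[\epsilon^{-1}\log(1+\epsilon e^v)-\min(Q,1/\epsilon)\,v\big].
$$

As $\epsilon\to0$, this converges to $\mathbb E[e^v-Qv]$ on the open set $\{M\prec I/2\}$, by dominated convergence. The limit is strictly convex. Its gradient vanishes when $\mathbb Ee^v=\mathbb EQ$ and $M=\operatorname{diag}(\mu_i)$ satisfies

$$
\frac1{1-2\mu_i}=\frac{\mathbb E[z_i^2Q]}{\mathbb EQ}=1+\frac{2\lambda_i}{\operatorname{tr}M^*}.
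$$

By convergence of minimizers, $\bar\lambda_i\to\mu_i=\lambda_i/(\operatorname{tr}M^*+2\lambda_i)$. For $\lambda=(1,\delta,0,\dots,0)$, the limiting distortion is $(3+\delta)/(1+3\delta)$. Let $\delta\to0$. $\blacksquare$

## 4 Flipped Labels and Heavy Tails

With flips, the observed labels no longer come from one threshold model. However, $w_i$ is a mixture over such models, so bounds on the ratios $h_i/h_j$ carry over.

**Lemma 8.** *In every threshold model and for $i\le j$, we have $a_1/15\le h_i/h_j\le15\,b_1$.*

**Proof.** By (6), $h_i/h_j$ is within a factor $15$ of $(a_i/a_j)(b_i/b_j)$. By Observation 1, the first factor lies in $[a_1,1]$ and the second in $[1,b_1]$. $\blacksquare$

### 4.1 How Much Can Imbalance Cost?

Let $K_d(p)$ be the supremum of $\kappa$ over all $M^*$ in dimension $d$ and all unimodal noises with flips, where $\tau^*$ is the $p$-quantile of $Q$.

**Theorem 9.** *For all $d\ge2$ and $0<p<1$,*

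$$
\frac c{p^2}\log\frac e{1-p}\ \le\ K_d(p)\ \le\ \frac C{p^2}\log\frac e{1-p}.
$$

*The lower bound holds already for pure label flips.*

**Proof.** *Upper bound.* Symmetric noise keeps each true label with probability at least $1/2$. So for every value of $S$, the level $F=P(Q+SV<\tau^*\mid S)$ satisfies

$$
p/2\le F\le1-(1-p)/2.\tag7
$$

The level $\bar F=q$ of the fitted model is an average of these levels and $1/2$, so it also satisfies (7). By Lemma 8 and Observation 1, for $i\le j$ both $w_i/w_j$ and $\bar h_i/\bar h_j$ lie in

$$
\Big[\frac{p^2}{120},\ 30\log\frac{2e}{1-p}\Big].
$$

Here we used that the fit preserves the order of the eigenvalues. By (5), $\kappa$ is at most the ratio of the two endpoints.

*Lower bound.* Fix $1\le k<d$ and $0<\delta<1$. Take $\eta=0$ and

$$
Q=z_1^2+\dots+z_k^2+\delta z_{k+1}^2 .
$$

As $\rho\to1/2$, the risk converges to $\mathbb E[\log(1+e^u)-u/2]$, whose unique minimizer is $(M,\tau)=(0,0)$. Hence $(\bar M,\bar\tau)\to(0,0)$, and every $\bar h_i=\mathbb E[z_i^2\sigma'(\bar u)]$ tends to $1/4$.

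The ratio $w_1/w_{k+1}$ does not depend on $\rho$. It is the ratio at $\tau^*$ of the densities of $\chi_{k+2}^2+\delta\chi_1^2$ and $\chi_k^2+\delta\chi_3^2$, with independent summands. As $\delta\to0$, these densities converge locally uniformly on $(0,\infty)$ to those of $\chi_{k+2}^2$ and $\chi_k^2$, whose ratio at $t$ is $t/k$. Let $t_k$ be the $p$-quantile of $\chi_k^2$. Letting $\rho\to1/2$ and then $\delta\to0$, we obtain

$$
\kappa\to\max(t_k/k,\ k/t_k).\tag8
$$

Take $k=1$. Then $t_1\sim\pi p^2/2$ as $p\to0$, and $t_1\sim2\log\frac1{1-p}$ as $p\to1$. Together with $\kappa\ge1$, this proves the lower bound. $\blacksquare$

### 4.2 High-Rank Case

The examples used for Theorem 9 are nearly of rank one. We now show that a stable rank logarithmic in the imbalance suppresses the distortion. In a threshold model, define

$$
\beta_i=\max(1-a_i,\ b_i-1)=\frac{2\lambda_ih_i}{\min(F,1-F)},
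$$

where the equality follows from (1). The next lemma is proved in Appendix B.

**Lemma 10.** *Let $\Lambda>0$, and consider a threshold model of stable rank $r$.*

1. *If $\min(F,1-F)\ge e^{-\Lambda}$, then $\sum_i\min(\beta_i,1)^2\le8\Lambda$.*
2. *If $\min(F,1-F)\ge2e^{-\Lambda}$ and $\delta:=90\sqrt{\Lambda/r}\le1/2$, then $h_i/h_j\le(1+\delta)/(1-\delta)^2$ for all $i,j$.*

**Theorem 11.** *Suppose the noise is unimodal with flips, and let $\Lambda=\log\frac4{p(1-p)}$. If $r\ge C\Lambda$, then*

$$
\kappa\le1+C\sqrt{\Lambda/r}.
$$

**Proof.** By (7), the fitted model and every component of the true model satisfy $\min(F,1-F)\ge2e^{-\Lambda}$. For $C$ large enough, Lemma 10(2) gives

$$
w_i/w_j\le1+O(\sqrt{\Lambda/r})\le2\qquad\text{for all }i,j.
$$

To apply the same lemma to the fitted model, we need a lower bound on its stable rank $\bar r$. By (3),

$$
\frac{\bar\beta_i}{\bar\beta_1}=\frac{\lambda_iw_i}{\lambda_1w_1}\ge\frac{\lambda_i}{2\lambda_1}.
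$$

Lemma 10(1) then yields $\frac r4\min(\bar\beta_1,1)^2\le8\Lambda$, so $\bar\beta_1\le1/2$ and $\bar a_1\ge1/2$. Lemma 8 gives $\bar h_1/\bar h_i\ge1/30$. Using (3) again, $\bar\lambda_i/\bar\lambda_1\ge\lambda_i/(60\lambda_1)$, and hence $\bar r\ge r/3600$.

Lemma 10(2) now gives $\bar h_i/\bar h_j\le1+O(\sqrt{\Lambda/r})$ for all $i,j$. The theorem follows from (5). $\blacksquare$

The order in Theorem 11 is best possible for imbalanced labels. The examples in (8) have stable rank $k+\delta^2$. By the central limit theorem,

$$
t_k/k=1+\Phi^{-1}(p)\sqrt{2/k}+o(k^{-1/2}),
$$

where $\Phi$ is the standard Normal distribution function. Moreover, $|\Phi^{-1}(p)|\ge c\sqrt\Lambda$ for $p\notin[1/4,3/4]$.

## 5 Related Work

### 5.1 Recovery Guarantees in Linear DML

The Logistic objective is due to Guillaumin, Verbeek and Schmid (2009). Alishahi, Little and Phillips (2023) prove parameter recovery from pairs, and Mason, Jain and Nowak (2017) from triplets. Both recovery results use the loss belonging to the true link function and bound an additive matrix error. Verma and Branson (2015) allow arbitrary labels, but bound excess risk rather than the distance to a generating metric.

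The matrix $\Sigma_-^{-1}-\Sigma_+^{-1}$ is the KISSME metric of Köstinger et al. (2012). They derive it as a likelihood ratio by modeling each class as Gaussian. In our setting the classes are not Gaussian, and Theorem 5 shows that the formula is still correct up to a constant. We know of no earlier multiplicative guarantee for either method under an unknown noise law.

### 5.2 Regression with the Wrong Link

For a *linear* index and Gaussian covariates, a wrong link only rescales the coefficient vector (Brillinger, 1982; Li and Duan, 1989; Plan and Vershynin, 2016). Thrampoulidis and Rawat (2017) give a lifted version that recovers a rank-one matrix. Proposition 7 shows that exact proportionality fails for the Logistic fit at rank two. Theorem 6 is a substitute that holds at every rank.

Identity (2) is the second-order Stein identity behind principal Hessian directions (Li, 1992), a method extended to some elliptical laws by Luo (2018). That theory identifies the relevant subspace, and the preservation of the kernel in Lemma 2 follows the same idea. Our contribution is the relative control of the nonzero eigenvalues.

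Long and Servedio (2010) show that flips can defeat convex losses on specially built distributions. The rare-event limit in Proposition 7 is in the spirit of Owen (2007).

### 5.3 Truncated Gaussians

Palombi, Toti and Filippini (2012) reconstruct a Gaussian covariance from its truncation to a ball. They show that truncation preserves eigenvectors and the order of eigenvalues. Their monotonicity results, which rest on inequalities proved by Mukerjee and Ong (2015), imply $a_i\le m_i$ in the noiseless case. The device of adding an exponential variable to a Gaussian quadratic form appears in Székely and Bakirov (2003).

## 6 Conclusion and Discussion

For Gaussian differences, the Logistic loss learns the right geometry up to an absolute constant under every log-concave noise. Flipped labels can distort it without bound, but only if the true labels are imbalanced and the stable rank is at most logarithmic in that imbalance. This agrees qualitatively with the gap between additive noise and flips observed by Alishahi, Little and Phillips.

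### 6.1 Limitations

The results describe the large-sample limit and give no rate of convergence to it. They treat $\tau$ as a free real parameter, so they apply under the constraint $\tau\ge0$ whenever $\bar\tau\ge0$. We locate the worst distortion for log-concave noise only between $3$ and $81$.

The proofs use the moment equations (4), which the Normal, Laplace, and Hyperbolic secant likelihoods do not satisfy. We make no claim for those losses. Finally, the Gaussian assumption cannot be weakened to log-concavity of the data, as Appendix C shows.

## Appendix A. Proof of the First Two Claims in Lemma 4

We regard all quantities as functions of $t$ on the half-line $\{F>0\}$. Note that $b_i(t)$ is the average of $m_i$ over $(t,\infty)$ with weight $h$.

**The top coordinate.** Put $H(t)=\mathbb E[e^{T/2\lambda_1};\,T<t]$. By (1),

$$
H(t)=2\lambda_1e^{t/2\lambda_1}h_1(t),\qquad H'(t)=e^{t/2\lambda_1}h(t).
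$$

The joint density of $(z,\eta)$ multiplied by $e^{T/2\lambda_1}$ is log-concave, since $\sum_k(1-\lambda_k/\lambda_1)z_k^2$ is convex. The set $\{(z,\eta,t):T<t\}$ is convex. By Prékopa's theorem, $H$ is log-concave, and therefore so is $h_1$. Thus $m_1=H/(2\lambda_1H')$ is nondecreasing, which gives $m_1\le b_1$.

**The other coordinates.** Fix $i\ge2$ with $\lambda_i>0$, and put $H_i(t)=\mathbb E[z_i^2e^{T/2\lambda_1};\,T<t]$. Applying the formula for $H$ to $T+\lambda_i\xi$ gives

$$
n(t):=\frac{H_i(t)}{H(t)}=\mathbb E\,\frac{h_1(t-\lambda_i\xi)}{h_1(t)}.
$$

This is nondecreasing because $h_1$ is log-concave. Hence $m_i=H_i'/H'\ge n$. We will prove

$$
m_i\le2n.\tag9
$$

Then $m_i(t)\le2n(t)\le2n(t')\le2m_i(t')$ for every $t'\ge t$, and averaging gives $m_i\le2b_i$.

To prove (9), let $Y=T-\lambda_1z_1^2-\lambda_iz_i^2$. Integrating out $z_1$ and $z_i$ gives

$$
H(t)=\mathbb E[e^{Y/2\lambda_1}A(t-Y)],\qquad H_i(t)=\mathbb E[e^{Y/2\lambda_1}B(t-Y)],
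$$

where

$$
A(u)=\frac1{\pi\sqrt{\lambda_1}}\int_{\mathbb R}(u-\lambda_ix^2)_+^{1/2}\,e^{-(1-\lambda_i/\lambda_1)x^2/2}\,dx,
$$

and $B(u)$ is the same integral with an extra factor $x^2$.

For $u>0$, differentiate these integrals and then substitute $x=\sqrt{u/\lambda_i}\,\sin\phi$. Put $v=\cos2\phi$ and $k=\frac u4(\lambda_i^{-1}-\lambda_1^{-1})\ge0$. Let $\langle\cdot\rangle$ be the average over $\phi\in[-\pi/2,\pi/2]$ with weight $e^{kv}$. We obtain

$$
\frac A{A'}=u(1+\langle v\rangle),\qquad
\frac{B'}{A'}=\frac{u(1-\langle v\rangle)}{2\lambda_i},\qquad
\frac B{A'}=\frac{u^2(1-\langle v^2\rangle)}{2\lambda_i}.\tag{10}
$$

Integration by parts in $\phi$ gives $\langle v\rangle=k(1-\langle v^2\rangle)$. Differentiating this in $k$ yields

$$
\operatorname{Var}(v)=1-\langle v^2\rangle-k\operatorname{Cov}(v^2,v).
$$

The law of $v$ at $k=0$ is symmetric, so the conditional mean of $v$ given $|v|$ is $|v|\tanh(k|v|)$. Chebyshev's inequality then gives $\operatorname{Cov}(v^2,v)\ge0$. Thus $\operatorname{Var}(v)\le1-\langle v^2\rangle$, and by (10),

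$$
\frac{B'/A'}{B/A}=\frac{1-\langle v\rangle^2}{1-\langle v^2\rangle}=1+\frac{\operatorname{Var}(v)}{1-\langle v^2\rangle}\le2.\tag{11}
$$

Since $\langle v\rangle$ increases with $k$, the ratio $A/A'$ is nondecreasing in $u$. The same holds for $B/A$. Indeed, it equals $u/(4\lambda_i)$ if $\lambda_i=\lambda_1$. Otherwise it equals $\frac u{2\lambda_ik}\cdot\frac{\langle v\rangle}{1+\langle v\rangle}$, and $u/k$ is constant.

Let $\mathbb E'$ denote averaging over $u=t-Y>0$ with weight proportional to $e^{Y/2\lambda_1}A'(u)$. By Fubini's theorem, (11), and Chebyshev's inequality, for almost every $t$,

$$
\frac{H_i'}{H'}=\mathbb E'\frac{B'}{A'}\le2\,\mathbb E'\frac BA\le2\,\frac{\mathbb E'[B/A']}{\mathbb E'[A/A']}=2\,\frac{H_i}H .
$$

Both ends are continuous in $t$, so (9) holds everywhere. $\blacksquare$

## Appendix B. Proof of Lemma 10

**Part 1.** Let $\mathcal A$ be the less likely of the events $\{T<t\}$ and $\{T\ge t\}$. Then $\beta_i=|\mathbb E[z_i^2-1\mid\mathcal A]|$. For $|s|\le1/4$,

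$$
\log\mathbb Ee^{s(z_i^2-1)}=-s-\tfrac12\log(1-2s)\le2s^2 .
$$

For any $s_i\in[-1/4,1/4]$, Jensen's inequality therefore gives

$$
\sum_is_i\,\mathbb E[z_i^2-1\mid\mathcal A]\le\log\frac{\mathbb E\,e^{\sum_is_i(z_i^2-1)}}{P(\mathcal A)}\le\Lambda+2\sum_is_i^2 .
$$

Choose $|s_i|=\min(\beta_i,1)/4$, with signs that make every term on the left nonnegative. This gives $\frac18\sum_i\min(\beta_i,1)^2\le\Lambda$.

**Part 2.** First assume only that $\min(F,1-F)\ge e^{-\Lambda}$. By Lemma 8 and $b_1\le1+\beta_1$,

$$
\min(\beta_i,1)\ge\frac{\lambda_i}{15\lambda_1}\cdot\frac{\beta_1}{1+\beta_1}.
$$

Part 1 gives $\beta_1/(1+\beta_1)\le15\sqrt{8\Lambda/r}\le\delta/2$, so $\beta_1\le\delta$. By Lemmas 3 and 4,

$$
m_j\ge a_j\ge a_1\ge1-\delta\quad\text{for all }j,\qquad m_1\le b_1\le1+\delta.\tag{12}
$$

Now assume the full hypothesis and fix $i$. The variable $T+\lambda_i\xi$ defines a threshold model with two more coordinates, each with eigenvalue $\lambda_i$. Its top eigenvalue is $\lambda_1$ and its stable rank is at least $r$. Its level $F_i=a_iF$ lies in $[F/2,F]$, so (12) applies to it as well. Writing $h_{1i}$ for the density of $T+\lambda_i\xi+\lambda_1\xi'$, with $\xi'$ an independent copy of $\xi$, we get $h_{1i}\ge(1-\delta)h_i$.

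The Laplace transform identity

$$
\frac1{1+2\lambda_1s}=\frac1{1+2\lambda_is}\Big(\frac{\lambda_i}{\lambda_1}+\frac{1-\lambda_i/\lambda_1}{1+2\lambda_1s}\Big)
$$

shows that $h_1=\frac{\lambda_i}{\lambda_1}h_i+\big(1-\frac{\lambda_i}{\lambda_1}\big)h_{1i}\ge(1-\delta)h_i$. By (12), $m_i\le(1+\delta)/(1-\delta)$. Dividing by $m_j\ge1-\delta$ completes the proof. $\blacksquare$

## Appendix C. Log-Concave Data Do Not Suffice

**Proposition 12.** *Let $z$ be uniform on the square $\{|z_1|+|z_2|\le1\}$. Let $\eta$ be standard Laplace, $\rho=0$, $\tau^*=1$, and $M^*=\operatorname{diag}(1,\delta)$. Then $\kappa\to\infty$ as $\delta\downarrow0$.*

**Proof.** For $0\le\delta\le1$ we have $g(Q)=\frac12e^{Q-1}$. As in Lemma 2, $R$ has a unique minimizer both with and without the constraint $M\succeq0$.

Suppose $\kappa$ stays bounded along a sequence $\delta\downarrow0$. Then $\bar M\succ0$ along this sequence, so the fit is the unconstrained minimizer. It converges to the unconstrained minimizer for $\delta=0$. Since $\bar M_{22}\le\kappa\delta\bar M_{11}$, this limit has the form $(\operatorname{diag}(\mu,0),\tau)$.

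Put $s=|z_1|$ and $D(s)=g(s^2)-\sigma(\mu s^2-\tau)$. By the gradient equations, $D(s)$ is orthogonal to $1$, to $s^2$, and to $\mathbb E[z_2^2\mid s]=(1-s)^2/3$. It is therefore orthogonal to every polynomial in $s$ of degree at most two.

On the other hand, $\log\frac{g(x)}{1-g(x)}$ is strictly convex on $[0,1]$, so $D$ has at most two zeros in $(0,1)$. Some polynomial of degree at most two then has the same sign as $D$ outside these zeros. Its inner product with $D$ is positive, a contradiction. $\blacksquare$
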